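\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\STQ}{\oplus_{\mathrm{STQ}}}
\newenvironment{post}
  {\par\medskip\noindent\begin{tabular}{@{}p{5.5em}p{0.8\textwidth}@{}}}
  {\end{tabular}\par\medskip\noindent\ignorespacesafterend}
\newcommand{\restate}[2]{\par\bigskip\noindent\textbf{#1.} \emph{#2}\par}

\title{A Short Proof of the Characterisation of\\ TeamQueue Combinators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textbf{Abstract} Booth and Chandler extended the Harper Identity to iterated
belief change by means of \emph{TeamQueue combinators}, which merge two total
preorders over a finite set of worlds. Their main theorem characterises these
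combinators by the semantic form of the Harper Identity, two strengthened
Pareto postulates and a `no overtaking' postulate. In this paper we prove that
theorem from a three-sentence lemma, by a chain of three equivalences that
settles both directions together. The original detour through a `trifurcation'
property is not needed, and that property becomes a corollary. One further
argument about three worlds yields the two-postulate characterisation of
TeamQueue combinators among those obeying the Harper Identity, for inputs that
agree within some set and within its complement. We finish by recovering the
known characterisations of the synchronous combinator and of TeamQueue
aggregation of finitely many orderings.
\end{quote}

\section{Introduction}

In the AGM theory of belief change \cite{agm}, the Harper Identity
\cite{harper} says which beliefs survive a contraction by $A$: those that are
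held at the outset and would also be held after a revision by $\neg A$. Iterated
change, as studied since Darwiche and Pearl \cite{dp}, calls for more than
this, namely a whole posterior plausibility ordering. Booth and Chandler
\cite{bc16} proposed to obtain it by merging the prior ordering with the
ordering revised by $\neg A$, using what they called a \emph{TeamQueue
combinator}. The proposal was developed in a journal article \cite{bc19}, and
later generalised to $n$ orderings and applied to parallel change
\cite{cb25a,cb25b}.

The central result, Theorem~1 of \cite{bc16}, says that three postulates
capture this construction among the combinators that respect the Harper
Identity. Its proof passes through a `trifurcation' property of the minimal
elements of arbitrary sets. Even when pruned to a single cycle of implications,
it has three stages. Trifurcation is derived from the postulates by three
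inclusions, each proved by reductio. The construction is derived from
trifurcation. Each of the three postulates is then checked against the
construction by an argument of its own. The $n$-ary results are arranged around
the same intermediary, there called `factoring'
\cite[Theorem~3 and Proposition~2]{cb25a}.\footnote{Result numbers and remarks
on the proofs in \cite{bc16} refer to its arXiv version. Our description of
\cite{cb25a} rests on its main text. We have not had access to its appendix or
to the text of \cite{bc19}.}

We show that the intermediary can be removed. Our starting point is due to
Booth and Chandler, who remark after their theorem that the postulates forbid a
world to improve its standing relative to both inputs; a formal $n$-ary version
of this remark appears in \cite{cb25a}. What we add is an exact translation for
\emph{one} world and \emph{one} input. A world fails to improve relative to an
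input just in case, at the step at which it leaves, it is at the front of that
input's queue and the whole front leaves with it. So the postulates say that
each output rank is covered by fronts that it includes, and this is what it
means for the rank to be a union of fronts.

We first recall the construction and the postulates (Section~2). We then state
the translation and the main theorem, followed by trifurcation and by the
simplification available on the domain relevant to contraction (Section~3).
After treating the synchronous and $n$-ary cases (Section~4), we conclude
(Section~5). The proofs are collected in the appendix. None of them appeals to
an outside result.

\section{Preliminaries}

The definitions and postulates of this section are those of \cite{bc16}. Let
$W$ be a finite nonempty set of worlds. A \emph{tpo} is a total preorder
$\preceq$ on $W$, with strict part $\prec$ and symmetric part $\sim$. For
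$S\subseteq W$, we put
$\min(\preceq,S)=\{x\in S\mid x\preceq y\text{ for all }y\in S\}$. A
\emph{combinator} $\oplus$ assigns a tpo to each pair of tpos in its domain,
which may be the set of all pairs or any subset of it.

Each postulate below is required of every pair in the domain separately. We may
therefore fix a pair $\langle\preceq_1,\preceq_2\rangle$ and write plain
$\preceq$ for the output $\preceq_1\oplus\preceq_2$. Let $T_1,\dots,T_m$ be the
$\sim$-classes, or \emph{ranks}, of the output, from lowest to highest, and set
\[
R_k=W\setminus(T_1\cup\dots\cup T_{k-1}),\qquad F^i_k=\min(\preceq_i,R_k).
\]
Thus $T_k=\min(\preceq,R_k)$. If the inputs are pictured as queues, then $R_k$
holds the worlds still waiting at step $k$, and $F^i_k$ is the \emph{front} of
queue $i$ at that step.

\begin{definition}\label{def:tq}
$\oplus$ is a \emph{TeamQueue combinator} iff, for each pair in its domain,
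there are nonempty sets $a(1),\dots,a(m)\subseteq\{1,2\}$, with $a(1)=\{1,2\}$,
such that
\[
T_k=\bigcup_{i\in a(k)}F^i_k\qquad(1\le k\le m).
\]
\end{definition}

\noindent In \cite{bc16} these equations are presented as a recursion, run
until $W$ is exhausted. This is the same definition: each equation determines
$T_k$ from its predecessors, so an ordered partition is produced by the
recursion exactly when it satisfies the equations.

A combinator is \emph{basic} if it obeys the semantic form of the Harper
Identity:
\begin{post}
($\oplus$HI) & $\min(\preceq,W)=\min(\preceq_1,W)\cup\min(\preceq_2,W)$
\end{post}
The three further postulates are:
\begin{post}
($\oplus$SPU+) & If $x\prec_1 y$ and $z\prec_2 y$, then $x\prec y$ or
$z\prec y$\\[0.1cm]
($\oplus$WPU+) & If $x\preceq_1 y$ and $z\preceq_2 y$, then $x\preceq y$ or
$z\preceq y$\\[0.1cm]
($\oplus$NO) & For $i\ne j$, if $x\prec_i y$ and $z\preceq_j y$, then
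$x\prec y$ or $z\preceq y$
\end{post}
The last of these is known as `no overtaking'. Setting $z=x$ in the first two
gives the Pareto principles:
\begin{post}
($\oplus$SPU) & If $x\prec_1 y$ and $x\prec_2 y$, then $x\prec y$\\[0.1cm]
($\oplus$WPU) & If $x\preceq_1 y$ and $x\preceq_2 y$, then $x\preceq y$
\end{post}

\section{Combinators: one world at a time}

In passing from an input to the output, a world $y$ can gain on a world $x$ in
two ways, according as $x$ loses a strict or a weak advantage over it.

\begin{definition}
$G_i(y)$ is the set of worlds $x$ that satisfy at least one of
\[
\mathrm{(s)}\quad x\prec_i y\ \text{ and }\ y\preceq x,
\qquad\qquad
\mathrm{(w)}\quad x\preceq_i y\ \text{ and }\ y\prec x.
\]
\end{definition}

\noindent The translation described in the introduction is the case $S=R_k$ of
the following:

\begin{lemma}\label{lem}
Let $y\in\min(\preceq,S)$. Then $G_i(y)\cap S=\varnothing$ iff
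$y\in\min(\preceq_i,S)\subseteq\min(\preceq,S)$.
\end{lemma}

\noindent No other auxiliary result is needed for the main theorem.

\begin{theorem}[{\cite[Theorem~1]{bc16}}]\label{main}
$\oplus$ is a TeamQueue combinator iff it satisfies $\oplus$HI, $\oplus$SPU+,
$\oplus$WPU+ and $\oplus$NO.
\end{theorem}

\begin{example}\label{ex}
Let the inputs have ranks $\langle\{u\},\{x\},\{y\},\{z\}\rangle$ and
$\langle\{u\},\{z\},\{y\},\{x\}\rangle$, and consider the output
$\langle\{u\},\{x,y,z\}\rangle$. The construction cannot produce it, because
$y$ leaves at step~2, when the fronts are $\{x\}$ and $\{z\}$. The two worlds
that keep $y$ from the fronts also witness the failure of $\oplus$SPU+: we have
$x\in G_1(y)$ and $z\in G_2(y)$, both by clause \textup{(s)}.
\end{example}

Applying the lemma to arbitrary sets $S$ now gives trifurcation as a
by-product:

\begin{proposition}[{\cite[Proposition~4]{bc16}}]\label{tri}
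$\oplus$ is a TeamQueue combinator iff it is basic and satisfies
\begin{post}
($\oplus$TRI) & For every $S\subseteq W$, $\min(\preceq,S)$ is
$\min(\preceq_1,S)$, $\min(\preceq_2,S)$ or their union
\end{post}
\end{proposition}

In the application to contraction, the second input is a revision of the first.
Under the first two postulates of \cite{dp}, revision leaves the ordering
unchanged among the models of the incoming sentence, and also among its
countermodels. This motivates the domain restriction of \cite{bc16}:
\begin{post}
($\oplus$DOM) & For each pair in the domain, there is $S\subseteq W$ such that
$\preceq_1$ and $\preceq_2$ agree on $S$ and agree on $W\setminus S$
\end{post}
The three consequences listed next are proved separately in \cite{bc16}, the
first two by way of three-world patterns that $\oplus$DOM excludes. We keep
that idea, but a single pattern, read off from the sets $G_i(y)$, serves for
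all three.

\begin{proposition}[{\cite[Propositions~5 and~6]{bc16}}]\label{dom}
Assume $\oplus$DOM. Then (i) $\oplus$SPU entails $\oplus$SPU+, (ii) $\oplus$WPU
entails $\oplus$WPU+, and (iii) $\oplus$SPU and $\oplus$WPU jointly entail
$\oplus$NO. Hence a basic combinator is a TeamQueue combinator iff it satisfies
$\oplus$SPU+ and $\oplus$WPU+, iff it satisfies $\oplus$SPU and $\oplus$WPU.
\end{proposition}

\noindent The assumption cannot simply be dropped, since the output in
Example~\ref{ex} satisfies $\oplus$HI, $\oplus$SPU and $\oplus$WPU.

\section{The Synchronous and $n$-ary Cases}

The \emph{synchronous} combinator $\STQ$ is the TeamQueue combinator obtained
by taking $a(k)=\{1,2\}$ at every step. Booth and Chandler characterise it with
the help of a `parity' postulate:
\begin{post}
($\oplus$PAR) & If $x\prec y$, then for each $i\in\{1,2\}$ there is $z\sim x$
with $z\prec_i y$
\end{post}
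Their argument derives the two inclusions in $T_k=F^1_k\cup F^2_k$ from
$\oplus$SPU+ and $\oplus$PAR respectively. We follow it, observing that each
postulate is in fact equivalent to its inclusion.

\begin{theorem}[{\cite[Theorem~2]{bc16}}]\label{stq}
A combinator satisfies $\oplus$SPU+ and $\oplus$PAR iff it coincides with
$\STQ$ on its domain. In particular, any such combinator is basic.
\end{theorem}

Finally, suppose that $\oplus$ takes $n\ge 1$ inputs
$\preceq_1,\dots,\preceq_n$. Chandler and Booth \cite{cb25a} call it a
\emph{TeamQueue aggregator} if the equations of Definition~\ref{def:tq} hold
for some nonempty sets $a(k)\subseteq\{1,\dots,n\}$, with no further condition
on $a(1)$. Since Lemma~\ref{lem} concerns a single input, it covers this
setting as it stands.

\begin{proposition}[{\cite[Theorem~3 and Proposition~2]{cb25a}}]\label{nary}
Being a TeamQueue aggregator is equivalent to each of the following:
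\begin{post}
(F$_{\preceq}$) & If $x_i\preceq_i y$ for every $i$, then there is $j$ such
that $x_j\preceq y$ and, in case $x_j\prec_j y$, also $x_j\prec y$\\[0.1cm]
(F$_{\min}$) & For every $S\subseteq W$, there is $X\subseteq\{1,\dots,n\}$
with $\min(\preceq,S)=\bigcup_{i\in X}\min(\preceq_i,S)$
\end{post}
\end{proposition}

\section{Conclusions}

Apart from the Harper Identity, which governs the first step, the TeamQueue
construction and its postulates express one condition: each world has an input
relative to which it gains on no world. The postulates list the ways in which
this can fail, while the construction asserts it rank by rank. Once the two are
matched by Lemma~\ref{lem}, soundness and completeness need no separate proofs.
The number of inputs plays no role in this matching. It does enter our proof of
Proposition~\ref{dom}, and we have not addressed the question of which domain
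restrictions make the Pareto principles sufficient for more than two inputs.

\section*{Appendix}

\restate{Lemma~\ref{lem}}{Let $y\in\min(\preceq,S)$. Then
$G_i(y)\cap S=\varnothing$ iff
$y\in\min(\preceq_i,S)\subseteq\min(\preceq,S)$.}

\begin{proof}
Every $x\in S$ has $y\preceq x$, so no $x\in S$ satisfies (s) iff
$y\in\min(\preceq_i,S)$. When this is so, the two halves of (w) say of an
$x\in S$ precisely that $x\in\min(\preceq_i,S)$ and that
$x\notin\min(\preceq,S)$. In that case, therefore, no $x\in S$ satisfies (w)
iff $\min(\preceq_i,S)\subseteq\min(\preceq,S)$.
\end{proof}

\restate{Theorem~\ref{main}}{$\oplus$ is a TeamQueue combinator iff it
satisfies $\oplus$HI, $\oplus$SPU+, $\oplus$WPU+ and $\oplus$NO.}

\begin{proof}
As $\preceq$ is total, a counterexample to one of the last three postulates is
the same thing as a triple with $x\in G_1(y)$ and $z\in G_2(y)$:
\begin{center}
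\begin{tabular}{l|ll}
 & (s) $z\prec_2 y\preceq z$ & (w) $z\preceq_2 y\prec z$\\ \hline
(s) $x\prec_1 y\preceq x$ & $\oplus$SPU+ & $\oplus$NO, $i=1$\\
(w) $x\preceq_1 y\prec x$ & $\oplus$NO, $i=2$ ($x,z$ exchanged) & $\oplus$WPU+
\end{tabular}
\end{center}
Hence $\oplus$SPU+, $\oplus$WPU+ and $\oplus$NO all hold
\begin{align}
&\text{iff for each $y$ there is $i$ with $G_i(y)=\varnothing$,}\label{c1}\\
&\text{iff for each $k$ and $y\in T_k$ there is $i$ with
  $y\in F^i_k\subseteq T_k$,}\label{c2}\\
&\text{iff for each $k$ there is a nonempty $a(k)$ with
  $T_k=\textstyle\bigcup_{i\in a(k)}F^i_k$.}\label{c3}
\end{align}
The equivalence of \eqref{c1} and \eqref{c2} is Lemma~\ref{lem} with $S=R_k$,
since for $y\in T_k$ we have $G_i(y)\subseteq\{x\mid y\preceq x\}=R_k$. That of
\eqref{c2} and \eqref{c3} is the definition of a union (take
$a(k)=\{i\mid F^i_k\subseteq T_k\}$, as in \cite{bc16}). Lastly, $\oplus$HI
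reads $T_1=F^1_1\cup F^2_1$, so it holds iff $a(1)$ can be taken to be
$\{1,2\}$.
\end{proof}

\restate{Proposition~\ref{tri}}{$\oplus$ is a TeamQueue combinator iff it is
basic and satisfies $\oplus$TRI.}

\begin{proof}
It suffices to show that $\oplus$TRI is equivalent to conditions
\eqref{c1}--\eqref{c3}. Given \eqref{c1}, Lemma~\ref{lem} places each
$y\in\min(\preceq,S)$ in some $\min(\preceq_i,S)$ that is included in
$\min(\preceq,S)$. This yields $\oplus$TRI, the case $S=\varnothing$ being
trivial. Conversely, $\oplus$TRI for the sets $S=R_k$ is \eqref{c3}.
\end{proof}

\restate{Proposition~\ref{dom}}{Assume $\oplus$DOM. Then (i) $\oplus$SPU
entails $\oplus$SPU+, (ii) $\oplus$WPU entails $\oplus$WPU+, and (iii)
$\oplus$SPU and $\oplus$WPU jointly entail $\oplus$NO. Hence a basic combinator
is a TeamQueue combinator iff it satisfies $\oplus$SPU+ and $\oplus$WPU+, iff
it satisfies $\oplus$SPU and $\oplus$WPU.}

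\begin{proof}
Take a counterexample $x\in G_1(y)$, $z\in G_2(y)$, as in the table above. If
$x$ falls under (s), then $\oplus$SPU gives $y\preceq_2 x$. If it falls under
(w), then $\oplus$WPU gives $y\prec_2 x$. Treating $z$ symmetrically, we obtain
\[
x\preceq_1 y\preceq_1 z\qquad\text{and}\qquad z\preceq_2 y\preceq_2 x,
\]
where neither $x$ nor $z$ is tied with $y$ in both inputs. Two of $x,y,z$ lie
on the same side of the division provided by $\oplus$DOM. The inputs agree on
these two, and the displayed chains run in opposite directions, so the two are
tied in both inputs. They can therefore only be $x$ and $z$. But then $y$,
lying between them, is tied with them in both inputs, a contradiction.

A counterexample to $\oplus$SPU+ involves only (s), so only $\oplus$SPU was
used to refute it. Likewise only $\oplus$WPU was used for $\oplus$WPU+. This
proves (i)--(iii). The final claim follows from Theorem~\ref{main}, since
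$\oplus$SPU and $\oplus$WPU are special cases of $\oplus$SPU+ and $\oplus$WPU+.
\end{proof}

\restate{Theorem~\ref{stq}}{A combinator satisfies $\oplus$SPU+ and $\oplus$PAR
iff it coincides with $\STQ$ on its domain. In particular, any such combinator
is basic.}

\begin{proof}
Regarding $\oplus$SPU+: It fails at $y\in T_k$ iff there are $x,z\in R_k$ with
$x\prec_1 y$ and $z\prec_2 y$, that is, iff $y\notin F^1_k\cup F^2_k$. So it
holds iff $T_k\subseteq F^1_k\cup F^2_k$ for all $k$.

Regarding $\oplus$PAR: It says that, for all $k$, $i$ and
$y\in R_k\setminus T_k$, some $z\in T_k$ has $z\prec_i y$. This keeps every
such $y$ out of $F^i_k$, so $F^i_k\subseteq T_k$. Conversely, if
$F^i_k\subseteq T_k$, then any member of the nonempty set $F^i_k$ serves as
$z$. So $\oplus$PAR holds iff $F^1_k\cup F^2_k\subseteq T_k$ for all $k$.

Together the two inclusions are the equations defining $\STQ$, of which the
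first is $\oplus$HI.
\end{proof}

\restate{Proposition~\ref{nary}}{Being a TeamQueue aggregator is equivalent to
each of F$_{\preceq}$ and F$_{\min}$.}

\begin{proof}
Let $i$ range over $\{1,\dots,n\}$. Conditions \eqref{c1}--\eqref{c3} remain
equivalent, for the same reasons, and \eqref{c3} is the definition of a
TeamQueue aggregator. A counterexample to F$_{\preceq}$ is exactly a world $y$
with a choice of $x_i\in G_i(y)$ for every $i$, so F$_{\preceq}$ is \eqref{c1}.
As in the proof of Proposition~\ref{tri}, \eqref{c1} and Lemma~\ref{lem} give
F$_{\min}$, while F$_{\min}$ for the nonempty sets $S=R_k$ gives \eqref{c3}.
\end{proof}

\end{document}
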